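# A Short Proof of Convex Stochastic Dominance in Bayesian Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy gave conditions on two sensors under which their conditional mean estimates of a fixed state are convex ordered, for every prior and every number of observations. This paper proves the result by exchanging the sensors one observation at a time. Each exchange compares two thresholds on the real line. A single argument covers all the state and observation spaces, and it needs neither the boundary condition nor the signed ratio monotonicity condition of the original theorem. For finite observation alphabets, single crossing must be imposed on the linearly interpolated distribution functions, to which the original proof also passes. We show that this condition is necessary for the conclusion, and that the theorem is false if single crossing is imposed only at the alphabet points. The same exchange gives dominance at all times for hidden Markov model filters with a totally positive transition matrix.

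## I. Introduction

An unknown scalar state $X$ with prior $\pi_0$ is measured $k$ times by one of two sensors. Given $X=x$, the readings $Y^{(u)}_{1:k}=(Y^{(u)}_1,\dots,Y^{(u)}_k)$ of sensor $u\in\{1,2\}$ are independent, with cumulative distribution function (cdf) $F_u(y|x)$. Bayesian localization returns the estimate

$$m_u=\mathbb E\{X\mid Y^{(u)}_{1:k}\}.$$

When can one tell from $F_1$ and $F_2$ alone that sensor 2 has the smaller mean square error (MSE), whatever $\pi_0$ and $k$ may be?

The main theorem of Krishnamurthy [1, Theorem 1] addresses this question through convex dominance. It has four hypotheses: total positivity of order 2 (TP2), single crossing of the cdfs, a boundary condition, and signed ratio monotonicity. We give a short proof that uses only the first two.

**Theorem A (Informal).** *Suppose that sensor 1 is TP2, and that for all real $s,t$ the function $F_1(s|x)-F_2(t|x)$ never passes from positive to negative as $x$ increases. Then $\mathbb E\{\phi(m_1)\}\le\mathbb E\{\phi(m_2)\}$ for every convex $\phi$, every prior and every $k$. In particular, the MSE of sensor 2 is at most that of sensor 1.*

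It is enough to treat $\phi(m)=(m-\lambda)^+$. With one observation, the comparison uses only the fact that $x-\lambda$ is first negative and then positive. Further observations multiply $x-\lambda$ by a nonnegative likelihood, which keeps this sign pattern. So the one-observation comparison can be applied $k$ times in succession.

*Limitations.* One case of [1, Theorem 1] cannot be proved as printed, because it is false. For finite observation alphabets, [1] states single crossing at the alphabet points, but its proof uses the condition for the interpolated cdfs. Sec. III-B gives a counterexample to the printed version. We prove the theorem under the interpolated condition, and show that the conclusion forces this condition. Thus our proof covers every continuous observation model in [1, Theorem 1], and every finite alphabet model there for which the conclusion is true.

*Related Works.* The single crossing hypothesis is a form of Lehmann's order on experiments [2], developed for monotone decision problems in [3], [4]. For one observation, its connection with the convex order of conditional means is known [5], [6], [7]; see [8] for a recent treatment of finite experiments. Our Lemma 5 is the two-action case of Lehmann's comparison, proved here from first principles. Its first step is the classical sign preservation property of TP2 kernels [9]. Its second step is Lehmann's matching of thresholds, arranged so that no inverse cdf or support assumption is needed. Comparisons through two-action problems are studied in [10]. Our necessity result is essentially Jewitt's description of Lehmann's order through pairs of states [11]; see also [7].

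For several observations, the closest work besides [1] is that of Di Tillio, Ottaviani and Sørensen [12]. They extend Lehmann's comparison to multivariate experiments and interval dominance ordered preferences, which offers another route to repeated observations. Replacing independent factors one at a time is also an old device, familiar from Lindeberg's method and from products of experiments in Blackwell's order [13]. Our contribution is to show that this device and the two-action lemma make up the whole proof. No multivariate order, monotone decision rule on $\mathbb R^k$, or general comparison theorem is needed.

*Organization.* Sec. II states the model and results. Sec. III contains examples, including the counterexample and an application to filtering. Appendix A is the complete proof of the main theorem. Appendices B and C prove the two supplementary results.

## II. Convex Dominance for Bayesian Localization and Filtering

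We write $a^+=\max(a,0)$ and $a^-=(-a)^+$. Increasing means nondecreasing.

### A. Localization and Filtering Models

The state space $\mathbb X$ is $\{1,\dots,n\}$ or $\mathbb R$. The quantity to be estimated is $g(X)$, where $g$ is increasing. This includes the ordered state levels of [1, Appendix A] and the choice $g(x)=x$. A prior is any probability measure $\pi_0$ on $\mathbb X$ with $\int|g|\,d\pi_0<\infty$.

Sensor $u$ has a jointly measurable conditional density $B_u(x,y)$ in $y\in\mathbb R$. Its complementary cdf

$$\bar F_u(t|x)=\int_t^\infty B_u(x,y)\,dy$$

is continuous in $t\in[-\infty,\infty]$. This description covers the three observation spaces $\mathbb Y_u$ of [1].

1. If $\mathbb Y_u=\mathbb R$, nothing needs to be changed.
2. If $\mathbb Y_u=[a_u,b_u]$, extend the density by zero.
3. If $\mathbb Y_u=\{1,\dots,b_u\}$, spread the probability of symbol $j$ uniformly over $(j-1,j]$, as is done up to a shift in [1]. This adds independent noise from which the symbol can be recovered, so posteriors are unchanged. The cdf is interpolated linearly between the integers.

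In *localization*, the observations are independent given $X$, and

$$m_u=\mathbb E\{g(X)\mid Y^{(u)}_{1:k}\},\qquad \operatorname{MSE}\{m_u\}=\mathbb E\{(g(X)-m_u)^2\}.$$

In *filtering*, the state is a Markov process $\{X_k\}$. The observation at time $k$ is drawn from $B_u(X_k,\cdot)$, and $g(X_k)$ is estimated.

### B. Assumptions and Main Result

**Definition 1 (Weak Single Crossing).** We write $f\in\mathrm{WSC}$ if there is no pair $x<x'$ with $f(x)>0>f(x')$.

The class SC of [1] requires, for $x<x'$, that $f(x)\ge0$ implies $f(x')\ge0$ and that $f(x')\le0$ implies $f(x)\le0$. Hence $\mathrm{SC}\subseteq\mathrm{WSC}$.

*1) Assumptions.* The first two assumptions of [1] are as follows.

**(A1)** [TP2] For $x<x'$ and $y<y'$,
$$B_u(x,y')\,B_u(x',y)\le B_u(x,y)\,B_u(x',y').$$

**(A2)** [Single crossing] $\bar F_2(t|\cdot)-\bar F_1(s|\cdot)\in\mathrm{SC}$ for all $s\in\mathbb Y_1$ and $t\in\mathbb Y_2$.

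The conventions of Sec. II-A preserve (A1). In place of (A2) we use:

**(A2′)** $\bar F_2(t|\cdot)-\bar F_1(s|\cdot)\in\mathrm{WSC}$ for all $s,t\in[-\infty,\infty]$.

When each $\mathbb Y_u$ is $\mathbb R$ or an interval, (A2) implies (A2′). Indeed, if $s\notin\mathbb Y_1$ or $t\notin\mathbb Y_2$, then one term is identically $0$ or identically $1$, so the difference cannot take both signs. For finite alphabets, (A2′) is a condition on the interpolated cdfs.

*2) Main result.*

**Definition 2 (Convex Dominance).** For integrable random variables, $U\le_{cx}V$ means that $\mathbb E\{\phi(U)\}\le\mathbb E\{\phi(V)\}$ for all convex $\phi:\mathbb R\to\mathbb R$.

**Theorem 1 (Global Convex Dominance for Localization).** *Assume (A1) for sensor 1, and (A2′). Then for every prior and every $k\ge1$,*
$$m_1\le_{cx}m_2\qquad\text{and}\qquad\operatorname{MSE}\{m_1\}\ge\operatorname{MSE}\{m_2\}.$$

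Appendix A gives the proof. The next result, proved in Appendix B, shows that (A2′) cannot be weakened.

**Proposition 2 (Necessity).** *Assume (A1) for sensor 2, and let $g$ be strictly increasing. If $m_1\le_{cx}m_2$ for $k=1$ and every two-point prior, then (A2′) holds.*

Finite alphabets occur in [1] only with finite state spaces and strictly increasing levels. In that setting, under (A1), the conclusion of [1, Theorem 1] is therefore equivalent to (A2′).

**Corollary 3 (Local Convex Dominance for Filtering).** *Under the assumptions of Theorem 1, its conclusions hold for one filtering step from a common belief. The transition kernel is arbitrary, provided $g$ is integrable under the predicted law. The step may use any number of conditionally independent observations.*

*Proof.* Apply Theorem 1 with the predicted law of the state as the prior. ∎

### C. Discussion of Assumptions

We record the other two assumptions of [1], which we need only for the counterexample. Below, $x<x'$, and thresholds range over $\mathbb Y_1$ and $\mathbb Y_2$.

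**(A3)** [Boundary condition] If $\mathbb Y_u$ has smallest point $a_u$ and largest point $b_u$, then
$$\begin{aligned}B_1(x,a_1)B_2(x',a_2)&\le B_2(x,a_2)B_1(x',a_1),\\ B_1(x,b_1)B_2(x',b_2)&\ge B_2(x,b_2)B_1(x',b_1).\end{aligned}$$

**(A4)** [Signed ratio monotonicity] Let $d$ and $e$ be functions of the form $\log\bar F_1(s|\cdot)-\log\bar F_2(t|\cdot)$. If $d(x)<0<e(x)$, then $d(x)/e(x)\le d(x')/e(x')$.

As an alternative to (A4), [1] allows the condition

$$\prod_{l=1}^k\bar F_2(t_l|\cdot)-\prod_{l=1}^k\bar F_1(s_l|\cdot)\in\mathrm{SC}.\tag{1}$$

The proof in [1] differentiates $\mathbb E\{(m_2-\lambda)^+\}-\mathbb E\{(m_1-\lambda)^+\}$ in $\lambda$ and applies the FKG inequality at stationary points. Assumption (A3) serves a five-case analysis for bounded observations. Assumption (A4) is used to obtain (1) from the aggregation theorem of [14].

The products in (1) arise because the step leading to [1, Eq. (20)] treats $\{y_{1:k}:m_u>\lambda\}$ as an orthant. For $k\ge2$ this does not follow from (A1), as Sec. III-A shows. Our proof examines this set in only one coordinate at a time.

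## III. Examples in Localization and Filtering

### A. Example 1. Gaussian Sensors

Let $Y^{(u)}_l=X+\sigma_uW_l$, with independent standard normal $W_l$ and $\sigma_1\ge\sigma_2>0$. The Gaussian kernel satisfies (A1). For real $s,t$, the difference in (A2′) has the sign of the increasing function $(x-t)/\sigma_2-(x-s)/\sigma_1$. So Theorem 1 applies to every prior.

For a standard normal prior, $g(x)=x$ and $k=2$, we have $m_u=(y_1+y_2)/(2+\sigma_u^2)$. The set $\{m_u>\lambda\}$ is then a half-plane and not an orthant.

### B. Example 2. Finite Alphabets Require Interpolation

Take two states with levels $g=(0,1)$, and observation matrices

$$B_1=\begin{bmatrix}0.91&0.09\\0.70&0.30\end{bmatrix},\qquad B_2=\begin{bmatrix}0.19&0.80&0.01\\0.10&0.80&0.10\end{bmatrix}.$$

*The printed hypotheses of [1, Theorem 1] hold.* The ratios of the second row to the first are $(10/13,\,10/3)$ for sensor 1 and $(10/19,\,1,\,10)$ for sensor 2. Both sequences increase, which is (A1). The inequalities $10/19\le10/13$ and $10\ge10/3$ are (A3).

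Put $q=(0.09,\,0.3)$ and $\rho=(9,\,3)$. With operations taken state by state,

$$\bar F_1(1|\cdot)=q,\qquad\bar F_2(1|\cdot)=q\rho,\qquad\bar F_2(2|\cdot)=q/\rho.$$

At the last symbol of either alphabet, $\bar F_u$ vanishes in both states. So the first product in (1) is zero or $q^k\rho^i$ for an integer $i$, and the second is zero or $q^k$. Since $\rho>1$, their difference has the same sign in both states. This gives (1) for all $k$, and hence (A2). In (A4), the only finite log differences are $\pm\log\rho$. Their ratio is $-1$ in both states, so (A4) holds with equality wherever its terms are defined.

*The conclusion fails.* Take the uniform prior and $k=1$. Then

$$\mathbb E\{(m_u-\tfrac12)^+\}=\tfrac14\sum_y\big(B_u(2,y)-B_u(1,y)\big)^+,$$

which is $0.21/4$ for sensor 1 and only $0.09/4$ for sensor 2. The MSE order is also reversed:

$$\operatorname{MSE}\{m_u\}=\frac12\sum_y\frac{B_u(1,y)B_u(2,y)}{B_u(1,y)+B_u(2,y)}$$

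is $0.2324\ldots$ for sensor 1 and $0.2373\ldots$ for sensor 2.

Condition (A2′) detects the failure between two alphabet points, since $\bar F_2(1.8|\cdot)-\bar F_1(1|\cdot)=(0.08,\,-0.04)$.

### C. Global Convex Dominance of the HMM Filter

The closing section of [1] asks for concise conditions under which filters are convex ordered at all times. For a hidden Markov model (HMM), the exchange argument needs just one more assumption, namely a TP2 transition matrix. This assumption was combined with Lehmann's order in [15] to bound optimal sensing policies.

**Theorem 4.** *Let $\{X_k\}$ be a finite Markov chain whose transition matrix $P$ has nonnegative second-order minors. Assume (A1) for sensor 1, and (A2′). Then for every law $\pi_0$ of $X_0$ and every $k\ge1$,*
$$\mathbb E\{g(X_k)\mid Y^{(1)}_{1:k}\}\le_{cx}\mathbb E\{g(X_k)\mid Y^{(2)}_{1:k}\}.$$

Appendix C gives the proof.

## IV. Discussion

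For TP2 sensors and strictly increasing levels, convex dominance for one observation and all priors is equivalent to dominance for any number of observations and all priors. Both are equivalent to (A2′). The proof also compares mixed sensor schedules, since using sensor 2 in place of sensor 1 at any single time increases the estimate in the convex order. We make no claim about global dominance of filters whose transition matrix is not TP2.

## Appendix A. Proof of Theorem 1

Besides Fubini's theorem, we use one textbook fact [16, Theorems 1.5.3 and 1.5.7]. If $U$ and $V$ are integrable with equal means, then $U\le_{cx}V$ if and only if

$$\mathbb E\{(U-\lambda)^+\}\le\mathbb E\{(V-\lambda)^+\}\quad\text{for all }\lambda\in\mathbb R.\tag{2}$$

### A. One Observation

**Lemma 5.** *Assume (A1) for sensor 1, and (A2′). Let $\mu$ be a finite measure on $\mathbb X$, let $h\in\mathrm{WSC}$ be $\mu$-integrable, and put $H_u(y)=\int h(x)B_u(x,y)\,\mu(dx)$. Then*
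$$\int_{\mathbb R}H_1(y)^+\,dy\le\int_{\mathbb R}H_2(y)^+\,dy.$$

*Proof.* The integral defining $H_u(y)$ converges absolutely for almost every $y$, and we consider only such $y$. Note that $h(x)<0<h(x')$ forces $x<x'$.

*Step 1. A threshold for sensor 1.* Write $H_1=p-n$, where $p$ and $n$ are the integrals with $h^+$ and $h^-$ in place of $h$. Multiplying (A1) by $h^-(x)h^+(x')$ and integrating over $x$ and $x'$ gives

$$n(y')\,p(y)\le n(y)\,p(y')\qquad\text{for }y<y'.$$

So $p(y)>n(y)$ and $n(y')>p(y')$ cannot both hold, that is, $H_1\in\mathrm{WSC}$. Let $s=\inf\{y:H_1(y)>0\}\in[-\infty,\infty]$. Then $H_1\le0$ to the left of $s$ and $H_1\ge0$ to the right.

*Step 2. A matching threshold for sensor 2.* Put $d_r(x)=\bar F_2(r|x)-\bar F_1(s|x)$. Let $t$ be the smallest $r\in[-\infty,\infty]$ such that $d_r\le0$ on $\{h<0\}$. It exists because $d_r(x)$ is continuous in $r$ and $d_\infty\le0$.

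We claim that $d_t\ge0$ on $\{h>0\}$. Suppose instead that $d_t(x')<0<h(x')$. Then $t>-\infty$, because $d_{-\infty}\ge0$. By continuity, $d_r(x')<0$ for some $r<t$. By minimality of $t$, there is an $x$ with $h(x)<0$ and $d_r(x)>0$. Since $x<x'$, this contradicts (A2′).

Thus $h\,d_t\ge0$ everywhere, and Fubini's theorem gives

$$\int H_1^+=\int_s^\infty H_1=\int h\,\bar F_1(s|\cdot)\,d\mu\le\int h\,\bar F_2(t|\cdot)\,d\mu=\int_t^\infty H_2\le\int H_2^+.\qquad∎$$

### B. Exchanging the Sensors

Fix $\lambda\in\mathbb R$. Let observation $l$ be taken by sensor $u_l$, for $l=1,\dots,k$, and let $m$ be the resulting conditional mean of $g(X)$. By Bayes' rule,

$$\mathbb E\{(m-\lambda)^+\}=\int_{\mathbb R^k}\Big[\int_{\mathbb X}(g(x)-\lambda)\prod_{l=1}^kB_{u_l}(x,y_l)\,\pi_0(dx)\Big]^+dy_{1:k}.\tag{3}$$

Fix $j$ and the values $y_l$ for $l\ne j$, and set

$$h(x)=(g(x)-\lambda)\prod_{l\ne j}B_{u_l}(x,y_l).$$

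Since $g$ is increasing and the product is nonnegative, $h\in\mathrm{WSC}$. By Fubini's theorem, $h$ is $\pi_0$-integrable for almost all choices of the fixed values. Lemma 5 with $\mu=\pi_0$ shows that the integral over $y_j$ in (3) does not decrease when $u_j$ changes from 1 to 2. Hence neither does (3).

Making this change for $j=1,\dots,k$ gives

$$\mathbb E\{(m_1-\lambda)^+\}\le\mathbb E\{(m_2-\lambda)^+\}.\tag{4}$$

Both estimates have mean $\mathbb E\{g(X)\}$, so $m_1\le_{cx}m_2$ by (2).

For the MSE, note that $(a-\lambda)^+-(a-\lambda)\mathbf 1\{b>\lambda\}$ equals $|a-\lambda|$ for $\lambda$ strictly between $a$ and $b$, and vanishes outside the closed interval between them. Its integral over $\lambda$ is therefore $(a-b)^2/2$. Taking $a=g(X)$, $b=m_u$ and then expectations gives

$$\operatorname{MSE}\{m_u\}=2\int_{\mathbb R}\Big(\mathbb E\{(g(X)-\lambda)^+\}-\mathbb E\{(m_u-\lambda)^+\}\Big)\,d\lambda.$$

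So (4) also gives the MSE inequality, even if $g(X)$ has infinite variance. ∎

## Appendix B. Proof of Proposition 2

Suppose (A2′) fails. Then there are $s,t$ and $x<x'$ with

$$\bar F_2(t|x)>\bar F_1(s|x),\qquad\bar F_2(t|x')<\bar F_1(s|x').$$

Take $k=1$ and the uniform prior on $\{x,x'\}$. On the set where $B_2(x,y)+B_2(x',y)>0$, the estimate $m_2$ is increasing in $y$ by (A1), and takes values in $[g(x),g(x')]$. Choose $\lambda$ in this interval so that, on that set, $m_2\le\lambda$ for $y\le t$ and $m_2\ge\lambda$ for $y>t$.

The numbers $\alpha=g(x')-\lambda$ and $\beta=\lambda-g(x)$ are nonnegative and not both zero. Therefore

$$\begin{aligned}2\,\mathbb E\{(m_2-\lambda)^+\}&=\alpha\bar F_2(t|x')-\beta\bar F_2(t|x)\\&<\alpha\bar F_1(s|x')-\beta\bar F_1(s|x)\\&=2\,\mathbb E\big\{(m_1-\lambda)\mathbf 1\{Y_1^{(1)}>s\}\big\}\le2\,\mathbb E\{(m_1-\lambda)^+\}.\end{aligned}$$

This contradicts $m_1\le_{cx}m_2$. ∎

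## Appendix C. Proof of Theorem 4

Let $D_l$ be the diagonal matrix with entries $B_{u_l}(x,y_l)$, $x\in\mathbb X$. For the filter, the bracket in (3) becomes

$$\pi_0^{\top}(PD_1)\cdots(PD_k)(g-\lambda\mathbf 1)=\mu^{\top}D_jh,$$

where

$$\mu^{\top}=\pi_0^{\top}(PD_1)\cdots(PD_{j-1})P,\qquad h=(PD_{j+1})\cdots(PD_k)(g-\lambda\mathbf 1).$$

The vector $\mu$ is nonnegative, and neither $\mu$ nor $h$ depends on $u_j$ or $y_j$.

Each $D_l$ preserves WSC because its entries are nonnegative. The matrix $P$ also preserves WSC, by Step 1 of Lemma 5 applied to the TP2 kernel $(x,i)\mapsto P_{ix}$ and counting measure. Since $g-\lambda\mathbf 1\in\mathrm{WSC}$, it follows that $h\in\mathrm{WSC}$.

Lemma 5 now justifies each exchange as in Appendix A-B, and (4) follows. Both filtered estimates have mean $\mathbb E\{g(X_k)\}$, so (2) completes the proof. ∎

## References

[1] V. Krishnamurthy, "Convex stochastic dominance in Bayesian localization, filtering and controlled sensing POMDPs," arXiv:1904.00287, 2019.

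[2] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.*, vol. 16, pp. 521–533, 1988.

[3] N. Persico, "Information acquisition in auctions," *Econometrica*, vol. 68, pp. 135–148, 2000.

[4] J. K.-H. Quah and B. Strulovici, "Comparative statics, informativeness, and the interval dominance order," *Econometrica*, vol. 77, pp. 1949–1992, 2009.

[5] T. Mizuno, "A relation between positive dependence of signal and the variability of conditional expectation given signal," *J. Appl. Probab.*, vol. 43, pp. 1181–1185, 2006.

[6] J.-J. Ganuza and J. S. Penalva, "Signal orderings based on dispersion and the supply of private information in auctions," *Econometrica*, vol. 78, pp. 1007–1030, 2010.

[7] C. K. Chi, *The Value of Information and Dispersion*, Ph.D. dissertation, University of Wisconsin–Madison, 2014.

[8] X. Cheng and Y. Kim, "On the monotonicity of information measures," arXiv:2404.15158, version of November 2026.

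[9] S. Karlin and H. Rubin, "The theory of decision procedures for distributions with monotone likelihood ratio," *Ann. Math. Statist.*, vol. 27, pp. 272–299, 1956.

[10] K. Chen, "Experiments in the linear convex order," arXiv:2502.06530, 2025.

[11] I. Jewitt, "Information order in decision and agency problems," working paper, Nuffield College, Oxford, 2007.

[12] A. Di Tillio, M. Ottaviani and P. N. Sørensen, "Strategic sample selection," *Econometrica*, vol. 89, pp. 911–953, 2021.

[13] D. Blackwell, "Comparison of experiments," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 93–102.

[14] J. K.-H. Quah and B. Strulovici, "Aggregating the single crossing property," *Econometrica*, vol. 80, pp. 2333–2348, 2012.

[15] V. Krishnamurthy, "New sufficient conditions for lower bounding the optimal policy of a POMDP using Lehmann precision," arXiv:1806.08733, 2018.

[16] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.
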